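# Conic relaxations for subset selection at a prescribed distance from the convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Ameur and Neto bound the subset selection problem through a semidefinite relaxation of the convex hull of the matrices $xx^\top$, where $x\in\mathbb R^n$ is a unit vector with at most $k$ non-zero entries. For any integer $t\le n$, we tighten this relaxation so that its distance to the hull in spectral norm is at most $2/t$. The size of the new formulation is polynomial in $n$ and in $\sum_{j\le k}\binom tj$. In particular, distance $O(1/\log n)$ is reached with polynomial size for all $k$. For $k\le n/2$, every semidefinite formulation with the same accuracy has size at least a fixed power of ours. If $k$ is also large enough, permutation-symmetric formulations of a given polynomial size stay at a distance bounded away from zero. When a bound on the norm of an optimal solution is known, the relaxation gives lower and upper bounds for subset selection with an explicit additive gap.

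*Keywords:* Combinatorial optimization, subset selection, convex relaxation, extended formulation

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and an integer $k$, the *subset selection problem* (SSP) asks for the best approximation of $y$ by a linear combination of at most $k$ columns of $A$:

$$
(SSP)\qquad Z^\star=\min\left\{\|y-Ax\|_2^2:\ x\in\mathbb R^n,\ \|x\|_0\le k\right\}.
$$

Here $\|x\|_0$ counts the non-zero entries of $x$, and $x$ is called *$k$-sparse* if $\|x\|_0\le k$. We assume that $n\ge2$, $1\le k\le n$ and $A\ne0$.

Since SSP is NP-hard (Natarajan (1995)), lower bounds on $Z^\star$ are usually computed from convex relaxations. Those of Bach et al. (2010) and Ben-Ameur & Neto (2022) come from outer approximations of the convex hull of

$$
\mathcal V_k=\{xx^\top:\ \|x\|_2=1,\ \|x\|_0\le k\}.
$$

The main result of Ben-Ameur & Neto (2022) is a set $\tilde{\mathcal P}_k\supseteq\operatorname{conv}(\mathcal V_k)$ that has a conic formulation of size $O(n^2)$ and improves on Bach et al. (2010). Other approximations of this hull, or of the cone it generates, include those of Kim et al. (2022), the two hierarchies of Ben-Ameur (2024), and the spartrahedron of Cifuentes & Li (2026), which is exact on rank-one matrices. Atamtürk & Gómez (2019) and Hou et al. (2026) study relaxations that keep the variable $x$. To our knowledge, no relaxation of polynomial size was known whose distance to $\operatorname{conv}(\mathcal V_k)$ tends to zero uniformly in $k$.

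We construct such relaxations and determine the size that a given accuracy requires. Let

$$
B(t,k)=\sum_{j=0}^{\min(t,k)}\binom tj\le2^t
$$

be the number of supports in an exhaustive search on $t$ columns. The results are the following.

- For each integer $1\le t\le n$, there is an explicit set $\mathcal Q_k^t$ with $\operatorname{conv}(\mathcal V_k)\subseteq\mathcal Q_k^t\subseteq\tilde{\mathcal P}_k$ that is within $2/t$ of the hull in spectral norm and within $2/\sqrt t$ in Frobenius norm. Its formulation has size $n^4B(t,k)^{O(1)}$. A non-explicit variant has size $2^{O(t)}n^2$ (Theorem 1).
- If $k\le n/2$, every semidefinite formulation with either of these accuracies has size at least $(nB(t,k))^{\Omega(1)}$ (Theorem 2).
- If $6\le k\le3n/4$, the spectral distance of $\tilde{\mathcal P}_k$ is bounded below by a positive constant (Proposition 1). If $k\le n/2$ is large enough, this holds for all permutation-symmetric formulations of a given polynomial size (Proposition 6).
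- Given a bound on the norm of an optimal solution, we obtain a lower bound for SSP that is never below that of Ben-Ameur & Neto (2022). Its gap is controlled by the mean of the $t$ largest singular values of $A^\top A-D$, for any diagonal $D$ (Propositions 3 and 4).

Several ingredients are borrowed. Conditioning a relaxed solution to reduce its covariance before rounding is the method of Barak et al. (2011). Euclidean approximations of the set of separable quantum states appear in Brandão et al. (2011), Shi & Wu (2015), Malavolta (2026) and Jeronimo et al. (2026). Randomized quantization by a fixed set of points is studied by Gandikota et al. (2019). Kaibel et al. (2012) showed that hashing can give smaller formulations than symmetry allows. The step taken here is to condition on the output of a quantizer and to impose its error bound as a single matrix inequality.

Section 2 recalls the formulations used for comparison, and Section 3 contains preliminary results. The new relaxations and lower bounds are given in Section 4, and the upper bounds in Section 5. Section 6 deals with the size of the formulations, and Section 7 concludes.

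## 2. Known formulations and convex relaxations

We write $[n]=\{1,\dots,n\}$ and $G=A^\top A$. The sets of symmetric and of positive semidefinite matrices of order $n$ are $\mathcal S^n$ and $\mathcal S^n_+$. The matrix $\operatorname{Diag}(X)$ is the diagonal part of $X$.

The set $\tilde{\mathcal P}_k$ consists of the matrices $X\in\mathcal S^n_+$ of trace one for which there are non-negative numbers $u_i,w_i,z_i,\lambda^i_j,\beta^i_j$ ($i,j\in[n]$, $j\ne i$) with

$$
\left\{\begin{aligned}
&u_i^2\le z_iX_{ii},\qquad w_i^2+X_{ii}^2\le u_i^2,\qquad z_i\le1,\qquad \textstyle\sum_iz_i=k,\\
&X_{ij}^2\le\lambda^i_j\beta^i_j,\qquad 2(k-1)\lambda^i_j\le w_i,\\
&\textstyle\sum_{j\ne i}\lambda^i_j=w_i/2,\qquad \sum_{j\ne i}\beta^i_j=2(k-1)w_i.
\end{aligned}\right. \tag{1}
$$

It contains $\operatorname{conv}(\mathcal V_k)$ by Ben-Ameur & Neto (2022, Proposition 5). Homogenizing with $\operatorname{Tr}(X)$ describes its conic hull $\operatorname{cone}(\tilde{\mathcal P}_k)$. The spartrahedron is the cone

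$$
\mathcal D_k=\{X\in\mathcal S^n_+:\ X\preceq k\operatorname{Diag}(X)\},
$$

which contains $\mathcal V_k$ by the Cauchy–Schwarz inequality.

Every cone $\mathcal R$ with $\mathcal V_k\subseteq\mathcal R\subseteq\mathcal S^n_+$ gives the lower bound

$$
\inf\left\{\|y\|_2^2-\operatorname{Tr}(XA^\top yy^\top A):\ \operatorname{Tr}(GX)=1,\ X\in\mathcal R\right\}. \tag{2}
$$

Ben-Ameur & Neto (2022) take $\mathcal R=\operatorname{cone}(\tilde{\mathcal P}_k)$. We compare with the value $\tilde Z$ of (2) for $\mathcal R=\operatorname{cone}(\tilde{\mathcal P}_k)\cap\mathcal D_k$, which is at least as large.

The relaxation of order $r$ of Atamtürk & Gómez (2019) can be written as follows, where the subscript $S$ denotes a subvector or a principal submatrix:

$$
(SDP)_r\ \left\{\begin{aligned}
\min\ \ &\|y\|_2^2-2y^\top Ax+\operatorname{Tr}(GW)\\
\text{s.t.}\ \ &W\succeq xx^\top,\quad z\in[0,1]^n,\quad\textstyle\sum_iz_i\le k,\\
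&\textstyle\min\{1,\sum_{i\in S}z_i\}\,W_S\succeq x_Sx_S^\top\qquad\forall S\subseteq[n],\ |S|\le r.
\end{aligned}\right.
$$

## 3. Preliminary results

Let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be the singular values of a matrix $M$, and let $\|M\|_{(p)}$ be their $\ell_p$ norm. The spectral norm is $\|M\|=\|M\|_{(\infty)}$ and the Frobenius norm is $\|M\|_F=\|M\|_{(2)}$.

A *relaxation* is a set $\mathcal Q\subseteq\mathcal S^n$ containing $\operatorname{conv}(\mathcal V_k)$. Its distance to the hull is

$$
d_p(\mathcal Q)=\sup_{X\in\mathcal Q}\ \min_{Y\in\operatorname{conv}(\mathcal V_k)}\|X-Y\|_{(p)}.
$$

A *formulation of size $N$* is a representation $\mathcal Q=\pi(\mathcal A\cap\mathcal S^N_+)$, where $\mathcal A$ is an affine subspace of $\mathcal S^N$ and $\pi$ is linear. For a system of linear matrix inequalities, the size is thus the sum of their orders. The formulation (1) has size $O(n^2)$.

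We first check that the sets of Section 2 do not approach the hull.

**Proposition 1.** *If $6\le k\le3n/4$, then $d_\infty(\tilde{\mathcal P}_k\cap\mathcal D_k)\ge1/1000$.*

*Proof.* Let $q=\lfloor k/3\rfloor\ge2$ and $s=k+q$, so that $s\le4k/3\le n$ and $s\le4q+2\le5q$. Set $P_{ij}=\frac2s\cos\frac{\pi(i-j)}s$ for $i,j\le s$, and $P_{ij}=0$ otherwise. Then $P$ is an orthogonal projector of rank two. The unit vectors of its range have entries $\sqrt{2/s}\,\sin(\pi i/s-\varphi)$ for $i\le s$, where $\varphi\in\mathbb R$.

Among the distances from the numbers $\pi i/s-\varphi$ to $\pi\mathbb Z$, the $j$th smallest is at least $(j-1)\pi/(2s)$. The corresponding sine is therefore at least $(j-1)/s$ in absolute value. A $k$-sparse unit vector $v$ vanishes on at least $q$ of the first $s$ coordinates, and $v^\top Pv$ is its largest squared inner product with a unit vector of the range. Hence

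$$
1-v^\top Pv\ \ge\ \frac2{s^3}\sum_{j=0}^{q-1}j^2\ \ge\ \frac{q^3}{4s^3}\ \ge\ \frac1{500}. \tag{3}
$$

For $X=P/2$ and any $Y\in\operatorname{conv}(\mathcal V_k)$, we get $2\|X-Y\|\ge\operatorname{Tr}(P(X-Y))\ge1/500$.

We have $X\in\mathcal D_k$, since $X_{ii}=1/s$ for $i\le s$ and $\|X\|=1/2\le k/s$. In (1), set to zero all variables with an index above $s$. For $i,j\le s$ take

$$
z_i=\frac ks,\qquad u_i=\frac{\sqrt k}s,\qquad w_i=\frac{\sqrt{k-1}}s,\qquad\lambda^i_j=\frac{w_i}{2(s-1)}.
$$

All constraints not involving $\beta$ hold. Since $\sum_{j\ne i}X_{ij}^2=(s-2)/(2s^2)$ and $s\le4k/3$,

$$
\sum_{j\le s,\ j\ne i}\frac{X_{ij}^2}{\lambda^i_j}=\frac{(s-1)(s-2)}{k-1}\,w_i\le2(k-1)w_i.
$$

So suitable values $\beta^i_j$ exist, and $X\in\tilde{\mathcal P}_k$. $\square$

The next lemma shows that a matrix of $\mathcal D_k$ is easy to round when it is close to rank one. We use dependent rounding (Gandhi et al. (2006)): for each $z\in[0,1]^n$, one can sample in polynomial time a vector $\zeta\in\{0,1\}^n$ with $\mathbb E\zeta=z$, $\sum_i\zeta_i\le\lceil\sum_iz_i\rceil$ and $\mathbb E\zeta_i\zeta_j\le z_iz_j$ for $i\ne j$. All random vectors in this paper take finitely many values.

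**Lemma 1.** *Let $X\in\mathcal D_k$ and $X\succeq xx^\top$. There are a random $k$-sparse vector $\xi$ with $\mathbb E\xi=x$ and a diagonal matrix $\Delta\succeq0$ such that $Y=\mathbb E\xi\xi^\top+\Delta$ satisfies*

$$
\operatorname{Diag}(Y)=\operatorname{Diag}(X),\qquad0\preceq Y-xx^\top\preceq2\operatorname{Diag}(X-xx^\top).
$$

*Proof.* If $x_i\ne0$, let $z_i=x_i^2/X_{ii}\in(0,1]$ and $g_i=x_i/X_{ii}$. Otherwise let $z_i=g_i=0$. Then

$$
\Big(\sum_iz_i\Big)^2=(g^\top x)^2\le g^\top Xg\le k\,g^\top\operatorname{Diag}(X)g=k\sum_iz_i,
$$

so $\sum_iz_i\le k$. Draw $\zeta$ by dependent rounding. If $x_i\ne0$, set $\xi_i=x_i\zeta_i/z_i$ and $\Delta_{ii}=0$. Otherwise set $\xi_i=0$ and $\Delta_{ii}=X_{ii}$. The vector $\xi$ is $k$-sparse with mean $x$, and $Y_{ii}=X_{ii}$ for all $i$.

The covariance matrix $\Sigma$ of $\zeta$ has non-positive off-diagonal entries. For every vector $v$, with entrywise absolute value $|v|$, it follows that

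$$
v^\top(2\operatorname{Diag}(\Sigma)-\Sigma)v\ge|v|^\top\Sigma|v|\ge0.
$$

Thus $0\preceq\Sigma\preceq2\operatorname{Diag}(\Sigma)$. This property is preserved by diagonal congruence and by adding $\Delta$. It therefore holds for $Y-xx^\top=\operatorname{Cov}(\xi)+\Delta$, whose diagonal is that of $X-xx^\top$. $\square$

## 4. New lower bounds

We will force $X$ to split into pieces that are, on average, close to rank one. The pieces are indexed by a fixed set of points. From now on, $t$ is an integer with $1\le t\le n$.

Call a finite set $\mathcal C\subset\mathbb R^n$ a *$t$-codebook* if, for every $k$-sparse $v$ with $\|v\|_2\le1$, there is a random point $c\in\mathcal C$ with

$$
\mathbb E(v-c)(v-c)^\top\preceq\tfrac1tI_n. \tag{4}
$$

The error is only required to be small in each fixed direction. Its Euclidean norm may be large, which allows a codebook to be much smaller than a net.

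Our first construction rounds the sketch of Charikar et al. (2004) to a lattice.

**Lemma 2.** *There is an explicit $t$-codebook with at most $(10n)^3B(t,k)^{25}$ points.*

*Proof.* Let $T$ be the power of two with $5t/2\le T<5t$. Let $\mathbb F$ be the field with $2^l$ elements, where $5n\le2^l<10n$, viewed as the vector space $\mathbb F_2^l$. Fix distinct non-zero $a_1,\dots,a_n\in\mathbb F$.

For a seed $(r_1,r_2,r_3)\in\mathbb F^3$, let $\epsilon_i=(-1)^{\langle r_1,a_i\rangle+\langle r_2,a_i^3\rangle}$, and let $h(i)\in[T]$ be given by the first $\log_2T$ bits of $r_3a_i$. For a uniform seed, the signs $\epsilon_i$ are uniform and four-wise independent (Alon et al. (1986)). They are independent of $h$, and $\Pr[h(i)=h(j)]=1/T$ for $i\ne j$.

Let $\Phi$ be the $T\times n$ matrix whose $i$th column is $\epsilon_i$ times the $h(i)$th unit vector. Define $\mathcal C$ as the set of points $\Phi^\top q/\sqrt T$, over all seeds and all $q\in\mathbb Z^T$ with $\|q\|_0\le k$ and $\|q\|_1\le3T$.

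Such a vector $q$ is determined by its positive positions, its negative positions, and the set of partial sums of the absolute values of its non-zero entries. There are thus at most $B(T,k)^2B(3T,k)$ choices. Since $B(jt,k)\le B(t,k)^j$ for every positive integer $j$, the bound on $|\mathcal C|$ follows.

Now let $v$ be $k$-sparse with $\|v\|_2\le1$, and let $\|g\|_2\le1$. We have

$$
g^\top(\Phi^\top\Phi v-v)=\sum_{i<j}\epsilon_i\epsilon_j\,\mathbf 1[h(i)=h(j)]\,(g_iv_j+g_jv_i).
$$

By four-wise independence,

$$
\mathbb E\big(g^\top(\Phi^\top\Phi v-v)\big)^2=\frac1T\sum_{i<j}(g_iv_j+g_jv_i)^2\le\frac2T. \tag{5}
$$

Taking $g=v$ and using Markov's inequality gives $\Pr[\|\Phi v\|_2>2]\le2/(9T)$.

If $\|\Phi v\|_2>2$, take $q=0$. Otherwise obtain $q$ by rounding each entry of $\sqrt T\Phi v$ to its floor or ceiling, independently and without bias. Then $\|q\|_0\le k$, $\|q\|_1\le T\|\Phi v\|_2+T\le3T$, and each entry has conditional variance at most $1/4$. The point $c=\Phi^\top q/\sqrt T$ belongs to $\mathcal C$. Using (5) and $\mathbb E\|\Phi g\|_2^2=\|g\|_2^2$, we obtain

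$$
\mathbb E\big(g^\top(c-v)\big)^2\le\frac2T+\frac1{4T}+\frac2{9T}\le\frac5{2T}\le\frac1t.\qquad\square
$$

The dependence on $n$ can be made linear if explicitness is not required. We quantize and subsample a Kashin representation, as in Chen et al. (2020), and choose the samples with an expander graph.

**Lemma 3.** *There is a $t$-codebook with $2^{O(t)}n$ points.*

*Proof.* By Kashin's theorem (see Lyubarskii & Vershynin (2010)), there are an absolute constant $K\ge1$ and vectors $f_1,\dots,f_{2n}$ with $\frac1{2n}\sum_jf_jf_j^\top=I_n$ such that every $v$ in the unit ball can be written as $v=\frac1{2n}\sum_ja_jf_j$ with $|a_j|\le K$.

Let $d=\lceil5K^2t\rceil$. By Marcus et al. (2018), there are permutations $\pi_1,\dots,\pi_d$ of $[2n]$ such that the mean of their matrices has norm at most $2/\sqrt d$ on vectors with zero sum. Let $\mathcal C$ consist of the points

$$
c=\frac Kd\sum_{e=1}^d\epsilon_ef_{\pi_e(i)},\qquad i\in[2n],\quad\epsilon\in\{-1,1\}^d.
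$$

Given $v$, choose $i$ uniformly, and then choose independent signs with $\mathbb E\epsilon_e=a_{\pi_e(i)}/K$. For a unit vector $g$, the numbers $\varphi_j=a_jg^\top f_j$ have mean $g^\top v$ and mean square at most $K^2$. The conditional mean of $g^\top c$ given $i$ is $\frac1d\sum_e\varphi_{\pi_e(i)}$, whose mean square deviation from $g^\top v$ is at most $4K^2/d$. The conditional variance of $g^\top c$ has mean at most $K^2/d$. The sum of these two bounds is at most $1/t$. $\square$

Fix a $t$-codebook $\mathcal C$. Let $\mathcal L_k^t$ be the set of pairs $(x,X)$ for which there are $p_c\in\mathbb R$, $x^c\in\mathbb R^n$ and $X^c\in\mathcal S^n$, for $c\in\mathcal C$, satisfying

$$
\sum_cp_c=1,\qquad\sum_cx^c=x,\qquad\sum_cX^c=X, \tag{6a}
$$

$$
\begin{pmatrix}p_c&(x^c)^\top\\x^c&X^c\end{pmatrix}\succeq0,\qquad X^c\preceq k\operatorname{Diag}(X^c)\qquad\forall c\in\mathcal C, \tag{6b}
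$$

$$
\sum_c\left(X^c-x^cc^\top-c(x^c)^\top+p_c\,cc^\top\right)\preceq\tfrac1tI_n, \tag{6c}
$$

$$
\operatorname{Tr}(X)\le1,\qquad X\in\operatorname{cone}(\tilde{\mathcal P}_k). \tag{6d}
$$

This set is convex and compact, and it does not depend on $A$ or $y$. Summing (6b) over $c$ shows that its points satisfy $X\succeq xx^\top$ and $X\in\mathcal D_k$.

**Proposition 2.** *(i) If $v$ is $k$-sparse and $\|v\|_2\le1$, then $(v,vv^\top)\in\mathcal L_k^t$.*

*(ii) For each $(x,X)\in\mathcal L_k^t$, there are a random $k$-sparse vector $\xi$ with $\mathbb E\xi=x$ and a diagonal matrix $\Delta\succeq0$ such that $Y=\mathbb E\xi\xi^\top+\Delta$ satisfies*

$$
\operatorname{Diag}(Y)=\operatorname{Diag}(X),\qquad\|X-Y\|\le\frac2t,\qquad\|X-Y\|_{(1)}\le2. \tag{7}
$$

*Proof.* For (i), let $(p_c)$ be the distribution in (4), and take $x^c=p_cv$ and $X^c=p_cvv^\top$. Then (6c) is exactly (4). The other constraints follow from Section 2.

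For (ii), note that $p_c=0$ implies $x^c=0$. Put $\bar x^c=x^c/p_c$ if $p_c>0$, and $\bar x^c=0$ otherwise. Define

$$
X^0=\sum_cp_c\,\bar x^c(\bar x^c)^\top,\qquad C=X-X^0.
$$

By (6b), $C\succeq0$. The left-hand side of (6c) equals $C+\sum_cp_c(\bar x^c-c)(\bar x^c-c)^\top$, so $C\preceq I_n/t$. Also $\operatorname{Tr}(C)\le\operatorname{Tr}(X)\le1$.

For $p_c>0$, apply Lemma 1 to $(\bar x^c,X^c/p_c)$ to obtain $\xi^c$ and $\Delta^c$. Draw $c$ with probability $p_c$ and then draw $\xi$ as $\xi^c$, so that $\mathbb E\xi=x$. Let

$$
\Delta=\sum_{c:\,p_c>0}p_c\Delta^c+\sum_{c:\,p_c=0}\operatorname{Diag}(X^c).
$$

Summing the conclusions of Lemma 1, we find that $C'=Y-X^0$ satisfies

$$
\operatorname{Diag}(C')=\operatorname{Diag}(C),\qquad0\preceq C'\preceq2\operatorname{Diag}(C)\preceq\tfrac2tI_n.
$$

Thus $X-Y=C-C'$ is a difference of two positive semidefinite matrices with the same diagonal, each of trace at most $1$ and of norm at most $2/t$. This proves (7). $\square$

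The new relaxation is

$$
\mathcal Q_k^t=\{X:\ \operatorname{Tr}(X)=1,\ (x,X)\in\mathcal L_k^t\text{ for some }x\}.
$$

**Theorem 1.** *For all $1\le k\le n$, $1\le t\le n$ and $1\le p\le\infty$,*

$$
\operatorname{conv}(\mathcal V_k)\subseteq\mathcal Q_k^t\subseteq\tilde{\mathcal P}_k\cap\mathcal D_k\qquad\text{and}\qquad d_p(\mathcal Q_k^t)\le2\,t^{1/p-1}.
$$

*The formulation has size $O(n^4B(t,k)^{25})$ with the codebook of Lemma 2, and size $2^{O(t)}n^2$ with that of Lemma 3.*

*Proof.* The first inclusion follows from Proposition 2(i) and convexity. The second follows from (6b) and (6d).

For $X\in\mathcal Q_k^t$, the matrix $Y$ of Proposition 2(ii) is a non-negative combination of elements of $\mathcal V_k$ and has trace one. It therefore lies in $\operatorname{conv}(\mathcal V_k)$. By (7),

$$
\|X-Y\|_{(p)}\le\|X-Y\|_{(1)}^{1/p}\,\|X-Y\|^{1-1/p}\le2t^{1/p-1}.
$$

Finally, the system (6) has size $(2n+1)|\mathcal C|+O(n^2)$. $\square$

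We now return to SSP. Suppose that it has an optimal solution $x^\star$ with $\|x^\star\|_2\le R$, for a known $R>0$. Optimality implies $\|Ax^\star\|_2\le\|y\|_2$. So when $A$ has full column rank and $y\neq0$, one can take $R^2=\|y\|_2^2/\lambda_{\min}(G)$. Define

$$
Z_t(R)=\min\left\{\|y\|_2^2-2R\,y^\top Ax+R^2\operatorname{Tr}(GX):\ (x,X)\in\mathcal L_k^t\right\}. \tag{8}
$$

**Proposition 3.** *If SSP has an optimal solution of norm at most $R$, then $\tilde Z\le Z_t(R)\le Z^\star$.*

*Proof.* The second inequality is Proposition 2(i) with $v=x^\star/R$.

For the first, let $\rho=\|y\|_2^2-\tilde Z\ge0$ and $(x,X)\in\mathcal L_k^t$. The matrix $X$ lies in the cone defining $\tilde Z$, and $X\succeq xx^\top$. Hence

$$
(y^\top Ax)^2\le\operatorname{Tr}(XA^\top yy^\top A)\le\rho\operatorname{Tr}(GX).
$$

This also holds when $\operatorname{Tr}(GX)=0$, because then $AXA^\top=0$. It follows that $2R\,y^\top Ax\le\rho+R^2\operatorname{Tr}(GX)$, as required. $\square$

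## 5. Upper bounds

The proof of Proposition 2 turns an optimal solution of (8) into a feasible solution of SSP. Draw $c$ with probability $p_c$, and select at most $k$ columns by applying the rounding of Lemma 1 to $(x^c/p_c,X^c/p_c)$. Then project $y$ on the span of these columns. Let $U$ be the resulting residual sum of squares, and put

$$
\kappa_t(G)=\min_{D\text{ diagonal}}\ \frac1t\sum_{i=1}^t\sigma_i(G-D).
$$

**Proposition 4.** *If SSP has an optimal solution of norm at most $R$, then*

$$
Z_t(R)\le Z^\star\le\mathbb EU\le Z_t(R)+2R^2\kappa_t(G).
$$

*Proof.* Only the last inequality needs an argument. Let $(x,X)$ be optimal in (8), and take $\xi$, $\Delta$ and $Y$ from Proposition 2. The support of $\xi$ lies among the selected columns, and $\operatorname{Tr}(G\Delta)\ge0$. So

$$
\mathbb EU\le\mathbb E\|y-RA\xi\|_2^2\le Z_t(R)+R^2\operatorname{Tr}(G(Y-X)).
$$

By (7), the matrix $Y-X$ has zero diagonal, and its singular values are at most $2/t$ and sum to at most $2$. For any diagonal $D$, von Neumann's trace inequality gives

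$$
\operatorname{Tr}(G(Y-X))=\operatorname{Tr}((G-D)(Y-X))\le\frac2t\sum_{i=1}^t\sigma_i(G-D).\qquad\square
$$

In particular, the gap is at most $2R^2\|G-D\|_{(1)}/t$ and at most $2R^2\|G-D\|_F/\sqrt t$, whatever the value of $k$. The earlier bounds can have a constant gap even when $G$ is a rank-two perturbation of the identity with bounded condition number.

**Proposition 5.** *For $6\le k\le3n/4$, there is an instance with $\|y\|_2=1$ and $Z^\star\ge3/4$ on which $\tilde Z$ and the values of all the relaxations $(SDP)_r$, $r\le n$, are at most $1/2$. On this instance, $Z^\star-Z_t(R)\le8000/t$ for $R^2=1/\lambda_{\min}(G)$.*

*Proof.* Take $P$ and $s$ from the proof of Proposition 1, and let $\eta=1/2000$. Let $A=I_n-(1-\sqrt\eta)P$ and let $y$ be a unit vector in the range of $P$. Then $G=I_n-(1-\eta)P$ and $A^\top y=\sqrt\eta\,y$.

By (3), every $k$-sparse unit vector $v$ satisfies $(y^\top Av)^2/(v^\top Gv)\le500\eta$. Minimizing the residual along each such direction gives $Z^\star\ge3/4$. The matrix $P/(2\eta)$ is feasible in the problem defining $\tilde Z$, with value $1/2$.

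In $(SDP)_r$, take $x=y/(2\sqrt\eta)$ and $W=P/(4\eta)\succeq xx^\top$, again with value $1/2$. Let $z_i=(1+x_i^2/W_{ii})/2$ for $i\le s$, and $z_i=0$ otherwise. Then $z\in[0,1]^n$ and $\sum_iz_i=3s/4\le k$. If $S$ contains two indices of $[s]$, its constraint holds because $\sum_{i\in S}z_i\ge1$. If it contains exactly one such index $i$, the constraint holds because $z_i\ge x_i^2/W_{ii}$. Otherwise both sides vanish.

The last claim follows from Proposition 4, since $R^2=2000$ and $\kappa_t(G)\le2/t$. $\square$

## 6. Size of the formulations

We now show that, for $k\le n/2$, the explicit formulation of Theorem 1 has optimal size up to a fixed power. Throughout this section, $1<p\le\infty$ and $\theta=1-1/p$.

### 6.1. Tools

For $z\in\{-1,1\}^\nu$ and $S\subseteq[\nu]$, write $z^S=\prod_{i\in S}z_i$. The first lemma is a quadratic form of the lower bound of Grigoriev (2001) and Schoenebeck (2008). It is derived in Appendix A.

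**Lemma 4.** *There are constants $\alpha,\delta\in(0,1)$ and a positive integer $\nu_0$ such that the following objects exist for every $\nu\ge\nu_0$.*

*(i) A matrix $F\in\mathcal S^{\nu+1}$ with $\|F\|\le1$, such that $f(z)=(1,z/\sqrt\nu)^\top F\,(1,z/\sqrt\nu)$ is non-negative on $[-1,1]^\nu$.*

*(ii) A linear functional $\tilde{\mathbb E}$ on the functions on $\{-1,1\}^\nu$, such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f\le-3\delta$, $|\tilde{\mathbb E}z^S|\le1$ for all $S$, and $\tilde{\mathbb E}g^2\ge0$ for all polynomials $g$ of degree at most $\alpha\nu$.*

For $\omega\in\{-1,1\}^{\nu\times b}$ and $a\in[b]^\nu$, let $\omega_a=(\omega_{1a_1},\dots,\omega_{\nu a_\nu})$.

**Lemma 5.** *Suppose that matrices $C_\omega,Z_a\in\mathcal S^r_+$ satisfy $\operatorname{Tr}(C_\omega Z_a)=f(\omega_a)+2\delta$ for all $\omega$ and $a$. Then $r\ge\frac\delta4\,b^{\alpha\nu/4}\,5^{-\nu/2}$.*

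Statements of this type originate in Lee et al. (2015). Exponential lower bounds for semidefinite formulations were obtained recently by OpenAI (2026), by Kothari & Lin (2026), and in arXiv:2612.35578. The principle used here, which is to factorize averaged matrices and control the high-degree part of the factors, belongs to this line of work; see in particular Kothari & Lin (2026). Since we need the dependence on $b$, Appendix B gives a full proof.

We also use the following standard fact (see Gouveia et al. (2013)).

**Lemma 6.** *Let $\ell$ be an affine function that is non-negative on a non-empty set $\pi(\mathcal A\cap\mathcal S^N_+)$. There are $C\succeq0$ and $c_0\ge0$ with $\ell(\pi(Z))=\operatorname{Tr}(CZ)+c_0$ for all $Z\in\mathcal A\cap\mathcal S^N_+$.*

*Proof.* Restrict to matrices whose range lies in the sum of the ranges of the feasible matrices. On that subspace, the problem of minimizing $\ell\circ\pi$ is strictly feasible and has a finite value $c_0\ge0$. Its dual optimum is therefore attained. Take for $C$ an optimal dual slack matrix, extended by zero. $\square$

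### 6.2. Valid inequalities of low rank

Let $\nu\ge\nu_0$, $b$ and $L$ be positive integers with

$$
\nu L\le k,\qquad k+(b-1)\nu L\le n, \tag{9}
$$

and put $\Lambda=kb/(\nu L)\ge b$. Choose disjoint subsets $I_0$ and $I_{ij}$ ($i\in[\nu]$, $j\in[b]$) of $[n]$, with $|I_0|=k-\nu L$ and $|I_{ij}|=L$. Let $J$ be their union.

For $a\in[b]^\nu$, the set $S(a)=I_0\cup\bigcup_iI_{ia_i}$ has $k$ elements. For any $k$-set $S$ with incidence vector $\mathbf 1_S$, let $X(S)=\mathbf 1_S\mathbf 1_S^\top/k\in\mathcal V_k$.

**Lemma 7.** *There is an absolute constant $\gamma_1>0$ with the following property. If a relaxation satisfies $d_p(\mathcal Q)\le\gamma_1\Lambda^{-2}\nu^{-\theta}$, then for every $\omega\in\{-1,1\}^{\nu\times b}$ there is an affine function $\ell_\omega$, non-negative on $\mathcal Q$, with*

$$
\ell_\omega(X(S(a)))=f(\omega_a)+2\delta\qquad\forall a\in[b]^\nu.
$$

*Proof.* Write $v(I)=\sum_{l\in I}v_l$, and consider the linear forms

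$$
\tau(v)=\frac{v(J)}{\sqrt k},\qquad s_i(v)=\frac{\sqrt k}{L\sqrt\nu}\sum_{j=1}^bv(I_{ij}),\qquad u_i(v)=\frac{\sqrt k}{L\sqrt\nu}\sum_{j=1}^b\omega_{ij}\,v(I_{ij}).
$$

The maps $s=(s_i)$ and $u=(u_i)$ have squared operator norm $\Lambda$. That of $\tau$ is $|J|/k\le b\le\Lambda$. With $K_1=1+2/\delta$, define $M\in\mathcal S^n$ by

$$
v^\top Mv=(\tau,u)^\top F(\tau,u)+2K_1\big\|s-\tau\mathbf 1/\sqrt\nu\big\|_2^2-8K_1\Lambda\tau^2,
$$

and let $\ell_\omega(X)=\operatorname{Tr}(MX)+8K_1\Lambda+2\delta$. At $v=\mathbf 1_{S(a)}/\sqrt k$ we have $\tau=1$, $s=\mathbf 1/\sqrt\nu$ and $u=\omega_a/\sqrt\nu$. This gives the stated values.

We next prove that $\ell_\omega\ge\delta$ on $\mathcal V_k$. Let $v$ be a $k$-sparse unit vector, with its sign chosen so that $\tau\ge0$. Split it into positive and negative parts, $v=v^+-v^-$. Sparsity gives

$$
\tau\le\|v^+\|_1/\sqrt k\le\|v^+\|_2,
$$

so $\tau\le1$ and $\|v^-\|_2^2\le1-\tau^2$.

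Let $u'$ be the projection of $u$ on the box $[-\tau/\sqrt\nu,\tau/\sqrt\nu]^\nu$, and let $\rho=\|u-u'\|_2$. Since $|u_i(v)|\le s_i(v)+2s_i(v^-)$, we have $|u_i-u_i'|\le|s_i(v)-\tau/\sqrt\nu|+2s_i(v^-)$. Hence

$$
\rho^2\le2\big\|s-\tau\mathbf 1/\sqrt\nu\big\|_2^2+8\Lambda(1-\tau^2). \tag{10}
$$

Lemma 4(i) and homogeneity give $(\tau,u')^\top F(\tau,u')\ge0$. As $\|(\tau,u')\|_2\le\sqrt2$ and $\|F\|\le1$,

$$
(\tau,u)^\top F(\tau,u)\ge-2\sqrt2\,\rho-\rho^2\ge-\delta-K_1\rho^2.
$$

Together with (10), this shows that $\ell_\omega(vv^\top)\ge\delta$.

Finally, $M$ has rank at most $2\nu+1\le3\nu$, and $\|M\|\le2\Lambda+8K_1\Lambda+8K_1\Lambda^2\le18K_1\Lambda^2$. Hölder's inequality gives

$$
|\ell_\omega(X)-\ell_\omega(Y)|\le54K_1\Lambda^2\nu^\theta\,\|X-Y\|_{(p)}.
$$

So $\ell_\omega\ge0$ on $\mathcal Q$ if $\gamma_1=\delta/(54K_1)$. $\square$

### 6.3. Arbitrary formulations

**Theorem 2.** *For each $p\in(1,\infty]$ there is $\gamma>0$ such that, for all $1\le k\le n/2$ and $1\le t\le n$, every formulation of a relaxation $\mathcal Q$ with $d_p(\mathcal Q)\le2t^{1/p-1}$ has size at least $(nB(t,k))^\gamma$. Consequently, the least size $N^\star$ of such a formulation satisfies*

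$$
\log N^\star=\Theta\big(\log n+\log B(t,k)\big),
$$

*with constants depending only on $p$.*

*Proof.* Let $N$ be the size of the formulation. Since $\mathcal V_k$ contains $n$ linearly independent matrices, $N^2\ge n$, and in particular $N\ge2$. It remains to bound $B(t,k)$ by a power of $N$ depending only on $p$.

Let $\mu=\min(k,t)$ and $b_0=\lceil5^{4/\alpha}\rceil$. Fix an integer $K\ge2b_0$ with $16b_0^4K^{-\theta}\le\gamma_1/2$. If $\mu<K\nu_0$, then $B(t,k)\le(n+1)^\mu\le N^{4K\nu_0}$ and we are done. Otherwise take

$$
\nu=\lfloor\mu/K\rfloor,\qquad b=b_0\big\lfloor(t/\mu)^{\theta/2}\big\rfloor,\qquad L=\lfloor k/(2b_0\nu)\rfloor.
$$

Then $\nu\ge\nu_0$, $L\ge1$ and $k/(4b_0)\le\nu L\le k/(2b_0)$. Moreover

$$
b\nu L\le\frac{kt}{2\mu}=\frac{\max(k,t)}2\le\frac n2,
$$

so (9) holds. We also have $\Lambda\le4b_0^2(t/\mu)^{\theta/2}$, whence

$$
\Lambda^2\nu^\theta\le16b_0^4K^{-\theta}t^\theta\le\gamma_1t^\theta/2.
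$$

Lemma 7 therefore applies.

Choose a feasible matrix above each $X(S(a))$, and apply Lemma 6 to each $\ell_\omega$. Placing the constant $c_0$ in an extra diagonal entry gives a factorization of order $N+1$ as in Lemma 5. Since $b\ge b_0$,

$$
N+1\ge\tfrac\delta4\,b^{\alpha\nu/4}5^{-\nu/2}\ge\tfrac\delta4\,b^{\alpha\nu/8}.
$$

Now $b\ge(et/\mu)^{\theta/2}$, $\nu\ge\mu/(2K)$ and $B(t,k)\le(et/\mu)^\mu$. Thus

$$
N+1\ge\tfrac\delta4\,B(t,k)^{\alpha\theta/(32K)}.
$$

As $N\ge2$, the constants can be absorbed in the exponent. The upper bound on $N^\star$ is Theorem 1. $\square$

For example, fix $r>2$ and let $\log_2n\le k\le n/2$. As $n\to\infty$, the least spectral distance achievable with size $n^r$ is $\Theta(1/\log n)$, and the least Frobenius distance is $\Theta(1/\sqrt{\log n})$. The upper bounds follow from Theorem 1 and Lemma 3, with $t$ a small multiple of $\log n$. For the lower bounds, apply Theorem 2 with $t=C\lfloor\log_2n\rfloor$ for a large integer constant $C$, and use $B(t,k)\ge C^{\lfloor\log_2n\rfloor}$.

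### 6.4. Symmetric formulations

Call a formulation *symmetric* if, for every permutation matrix $\Pi$ of order $n$, there is an orthogonal matrix $O$ with $O\mathcal AO^\top=\mathcal A$ and $\pi(OZO^\top)=\Pi\pi(Z)\Pi^\top$ for all $Z\in\mathcal A$.

This holds whenever renumbering the indices merely permutes the variables and constraints. It covers (1), the spartrahedron, and the fixed levels of the usual lift-and-project and moment hierarchies built on them. The codebooks of Section 4 give up this symmetry, and the next result shows that this is necessary. The reduction to low-degree polynomials follows Lee et al. (2014) and Fawzi et al. (2015).

**Proposition 6.** *For every $r\ge1$ there are $k_0$ and $\varepsilon_0>0$ such that, for $k_0\le k\le n/2$, every relaxation with a symmetric formulation of size at most $n^r$ satisfies $d_\infty(\mathcal Q)>\varepsilon_0$.*

*Proof.* Fix $\nu\ge\nu_0$ with $d=\lfloor\alpha\nu\rfloor\ge2r+1$. Choose $k_0\ge\nu$ so that $\binom n{d+1}>n^{2r+1}$ for all $n\ge2k_0$, and let $\varepsilon_0=\gamma_1/(16\nu)$.

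For a $k$-set $S$, let $Z(S)$ be the unique feasible matrix of least Frobenius norm with $\pi(Z(S))=X(S)$. By uniqueness, permuting $S$ conjugates $Z(S)$, and hence $Z(S)^{1/2}$, by the corresponding matrix $O$. The entries of $Z(S)^{1/2}$ therefore span a permutation-invariant space of functions of $S$, of dimension at most $n^{2r}$.

The space of all functions on $k$-sets is a direct sum of pairwise non-isomorphic irreducible subspaces $W_0,\dots,W_k$. Here $W_j$ consists of polynomials of degree at most $j$ in $\mathbf 1_S$ and has dimension $\binom nj-\binom n{j-1}$ (see Filmus (2016)). For $d<j\le k$, this dimension is at least $\binom nj/n>n^{2r}$. So every entry of $Z(S)^{1/2}$ has degree at most $d$.

Suppose that $d_\infty(\mathcal Q)\le\varepsilon_0$. Take $b=2$ and $L=\lfloor k/\nu\rfloor$, so that (9) holds and $\Lambda\le4$. Apply Lemma 7 with $\omega_{i1}=1$ and $\omega_{i2}=-1$ for all $i$. The vector $\mathbf 1_{S(a)}$ is then an affine function of $z=\omega_a\in\{-1,1\}^\nu$. By Lemma 6,

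$$
f(z)+2\delta=\big\|C^{1/2}Z(S(a))^{1/2}\big\|_F^2+c_0
$$

is a sum of squares of polynomials of degree at most $d$ in $z$. This contradicts Lemma 4(ii). $\square$

## 7. Conclusion and further research directions

For $k\le n/2$, approximating $\operatorname{conv}(\mathcal V_k)$ within $2/t$ in spectral norm requires a formulation as large as an exhaustive search on $t$ columns, up to a fixed power and a polynomial factor in $n$. The sets $\mathcal Q_k^t$ achieve this size and are contained in the relaxation of Ben-Ameur & Neto (2022).

These results are theoretical. The constants are large, and no numerical experiments were carried out. The guarantee for SSP is additive, and it is most useful when $A^\top A$ differs from a diagonal matrix by a matrix with few large singular values. Codebooks adapted to the corresponding singular vectors may lead to formulations of practical size. The optimal size for $k>n/2$ and the best exponent in Theorem 2 are not determined here.

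## Appendix A. Proof of Lemma 4

We use the following theorem of Grigoriev (2001) and Schoenebeck (2008). Consider $Dh$ independent random equations $l_1l_2l_3=1$ in $h$ variables with values $\pm1$. In each equation, $l_1,l_2,l_3$ are three distinct uniformly chosen variables with uniform signs. For a suitable integer constant $D$ and a constant $\alpha_0>0$, the following hold with probability tending to one as $h\to\infty$.

- Every assignment violates at least one third of the equations.
- There is a linear functional on the functions of degree at most $\alpha_0h$ on the cube that takes the value $1$ at the constant $1$ and at each left-hand side, and that is non-negative on squares of polynomials of degree at most $\alpha_0h/2$.

Take $h=\lfloor\nu/(D+1)\rfloor$. The number $d_i$ of equations containing variable $i$ is binomial with mean $3D$, so $\mathbb E\sum_id_i^2\le12D^2h$. For large $\nu$, we can therefore fix a system with the two properties above and with $\sum_id_i^2\le24D^2h$.

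Delete every equation containing a variable with $d_i>144D$. At most $Dh/6$ equations are deleted, so every assignment violates at least $Dh/6$ of those that remain.

For each remaining equation, introduce a new variable $w\in\{-1,1\}$ and the term

$$
(l_1+l_2+l_3-1-2w)^2.
$$

This term is at least $4$ when the equation is violated. When $w$ is the majority of $l_1,l_2,l_3$, it equals $2(1-l_1l_2l_3)$. Add unused variables to reach $\nu$ variables in total, and let $q$ be the multilinear polynomial equal to the sum of these terms on the cube.

For large $\nu$, we have $q\ge2Dh/3\ge\nu/4$ on the cube, and hence on $[-1,1]^\nu$ by multilinearity. Write

$$
q(z)/\nu-1/4=(1,z/\sqrt\nu)^\top F_0\,(1,z/\sqrt\nu).
$$

Each variable occurs in a bounded number of terms. So the corner entry of $F_0$ is $O(1)$, the other entries of its first row are $O(1/\sqrt\nu)$, and its remaining block has bounded absolute row sums. Thus $\|F_0\|\le C_0$ for an absolute constant $C_0\ge1$. Taking $F=F_0/C_0$ and $\delta=1/(12C_0)$ proves (i).

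For (ii), choose a constant $\alpha\in(0,1)$ with $\alpha\nu\le\alpha_0h/6$ for all large $\nu$, and let $d=\lfloor\alpha\nu\rfloor$. We may assume $d\ge1$. On polynomials of degree at most $2d$, define $\tilde{\mathbb E}$ by substituting the majority for each $w$ and $1$ for each unused variable, and then applying the functional above.

This substitution at most triples degrees. So $\tilde{\mathbb E}$ is non-negative on squares of polynomials of degree at most $d$. It satisfies $\tilde{\mathbb E}q=0$, which gives $\tilde{\mathbb E}f=-3\delta$. The Cauchy–Schwarz inequality gives $|\tilde{\mathbb E}z^S|\le1$ for $|S|\le2d$. Setting $\tilde{\mathbb E}z^S=0$ for larger $S$ completes the proof. $\square$

## Appendix B. Proof of Lemma 5

*Normalization.* This step is a rescaling in the manner of Briët et al. (2013). All the values $f(\omega_a)+2\delta$ lie in $(0,4]$. Compress all matrices to the sum of the ranges of the $C_\omega$, which does not increase $r$. Let $\bar C$ maximize the determinant on the convex hull of the $C_\omega$. After a congruence on the $C_\omega$ and the inverse congruence on the $Z_a$, we may assume that $\bar C=I$. First-order optimality gives $\operatorname{Tr}(C_\omega-I)\le0$. Hence

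$$
\|C_\omega\|_F\le\operatorname{Tr}(C_\omega)\le r,\qquad\|Z_a\|_F\le\operatorname{Tr}(\bar CZ_a)\le4. \tag{B.1}
$$

*One row.* Let $\Gamma$ map $\{-1,1\}^b$ to positive semidefinite matrices of any fixed order, and let $\epsilon$ be uniform on $\{-1,1\}^b$. We claim that there are positive semidefinite matrices $\Gamma_1,\dots,\Gamma_b$ of twice that order such that, for $z=\pm1$,

$$
\mathbb E[\Gamma(\epsilon)\mid\epsilon_j=z]=\begin{pmatrix}I\\zb^{-1/4}I\end{pmatrix}^{\!\top}\Gamma_j\begin{pmatrix}I\\zb^{-1/4}I\end{pmatrix},\qquad\frac1b\sum_j\|\Gamma_j\|_F^2\le\frac54\,\mathbb E\|\Gamma(\epsilon)\|_F^2. \tag{B.2}
$$

Let $\hat\Gamma_0=\mathbb E\Gamma(\epsilon)$ and $\hat\Gamma_j=\mathbb E\epsilon_j\Gamma(\epsilon)$. The conditional mean in (B.2) is $\hat\Gamma_0+z\hat\Gamma_j$. For fixed $j$, write its positive semidefinite square root as $U+zV$, with $U$ and $V$ symmetric. Then

$$
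U^2+V^2=\hat\Gamma_0,\qquad UV+VU=\hat\Gamma_j,\qquad U\succeq\pm V.
$$

If $g$ is a unit eigenvector of $V$ with eigenvalue $\lambda$, then $|g^\top\hat\Gamma_jg|=2|\lambda|\,g^\top Ug\ge2\lambda^2$. Squaring and summing over an orthonormal eigenbasis gives $\|V^2\|_F\le\|\hat\Gamma_j\|_F/2$.

Let $W=(U\ \ \ b^{1/4}V)$ and $\Gamma_j=W^\top W$. The identity in (B.2) holds, and

$$
\|\Gamma_j\|_F=\|WW^\top\|_F=\big\|\hat\Gamma_0+(\sqrt b-1)V^2\big\|_F\le\|\hat\Gamma_0\|_F+\tfrac{\sqrt b}2\|\hat\Gamma_j\|_F.
$$

By the Cauchy–Schwarz inequality, $\|\Gamma_j\|_F^2\le\frac54\big(\|\hat\Gamma_0\|_F^2+b\|\hat\Gamma_j\|_F^2\big)$. Averaging over $j$ and using Bessel's inequality proves (B.2).

*All rows.* Let $\omega$ be uniform. Apply (B.2) to $C_\omega$ as a function of the first row of $\omega$, for each value of the other rows. For every $a_1$, this gives a positive semidefinite matrix depending on the remaining rows. Apply (B.2) to its dependence on the second row, and continue in this way.

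After $\nu$ steps we have, for each $a\in[b]^\nu$, a positive semidefinite block matrix $\Gamma^a=(\Gamma^a_{S,S'})_{S,S'\subseteq[\nu]}$ with

$$
\mathbb E[C_\omega\mid\omega_a=z]=\sum_{S,S'}b^{-(|S|+|S'|)/4}\,z^Sz^{S'}\,\Gamma^a_{S,S'}.
$$

By (B.1) and (B.2), the mean of $\|\Gamma^a\|_F^2$ over $a$ is at most $(5/4)^\nu r^2$. Fix $a$ with $\|\Gamma^a\|_F\le(5/4)^{\nu/2}r$, and put $H_{S,S'}=\operatorname{Tr}(\Gamma^a_{S,S'}Z_a)$. The matrix $H$ is positive semidefinite, and $\|H\|_F\le4(5/4)^{\nu/2}r$. Averaging the assumed factorization over the $\omega$ with $\omega_a=z$ gives

$$
f(z)+2\delta=\sum_{S,S'}b^{-(|S|+|S'|)/4}H_{S,S'}\,z^Sz^{S'}.
$$

Apply $\tilde{\mathbb E}$ to both sides. The left-hand side gives at most $-\delta$. On the right-hand side, the terms with $|S|,|S'|\le\alpha\nu$ form a sum of squares of polynomials of degree at most $\alpha\nu$, so their contribution is non-negative. Every other term contributes at least $-b^{-\alpha\nu/4}|H_{S,S'}|$. Therefore

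$$
\delta\le b^{-\alpha\nu/4}\sum_{S,S'}|H_{S,S'}|\le b^{-\alpha\nu/4}\,2^\nu\|H\|_F\le4r\,5^{\nu/2}\,b^{-\alpha\nu/4},
$$

which is the stated bound. $\square$
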